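# A Short Stability Proof for Enhanced Random Early Marking, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

Abstract— **Athuraliya, Lapsley and Low state that the price averaging algorithm behind their enhanced Random Early Marking (REM) converges globally, and is locally exponentially stable, for small stepsizes. We show that both claims fail as printed, and we give a short proof of a corrected theorem. Assume that the equilibrium price is unique and positive, that demands are Lipschitz with negative slope at equilibrium, and that the weights left free by the control law are nonnegative and uniformly aperiodic. Then the local claim holds. The global claim holds from every initial history under a sector condition on the demands, whose constant is sharp. Without that condition it holds from constant histories, with a stepsize bound that depends on the initial distance to equilibrium. All three conclusions come from one energy inequality.**

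Keywords—**Optimization flow control, REM, feedback delay, price averaging, global stability**

## I. INTRODUCTION

In optimization flow control, links and sources jointly solve the dual of a utility maximization problem [2], [3]. To counter feedback delay, Athuraliya, Lapsley and Low [1] let each link average its past prices. Their main result [1, Theorem 2] makes two claims for small stepsizes: the algorithm converges globally, and its linearization has all poles inside the unit disc. The proof is omitted in [1], and we know of no published one. The purpose of this paper is to supply a short, self-contained proof.

The theorem cannot be proved exactly as printed, because it is false. We work under the regularity and uniqueness assumptions of Section II, and take the free weights to be nonnegative and uniformly aperiodic. We prove the following.

- The claim about the poles holds, and convergence is locally exponential.
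- Convergence is global if the secant slopes of certain demand functions, measured from equilibrium, are at most $\kappa<2$ times the equilibrium slope. This covers quadratic utilities.
- Without the slope condition, the algorithm converges from any bounded set of constant initial histories, once the stepsize is small enough for that set.

Three counterexamples show that aperiodicity cannot be dropped, that $\kappa=2$ is not allowed, and that the last stepsize bound must depend on the set.

The closest earlier result is the asynchronous convergence theorem of Low and Lapsley [2], a descent argument for the algorithm without averaging. There consecutive prices are close when the stepsize is small. Under the control law of [1] they need not be, since one link nearly repeats its price cyclically. We use passivity instead, which Wen and Arcak [4] applied to flow control. Truncating signals and applying Parseval's identity is the classical method of input–output stability; see, e.g., [5]. That averaging past iterates dissipates a sum of squared differences appears in [6, Theorem 3.1], and passing from square summability to exponential decay goes back to Datko [7]. What we add is that the weights of [1] dissipate precisely the differences that the round trip delays create. No result of these papers is needed in the proof.

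Section II describes the model. Section III states and proves the corrected theorem, Section IV gives the counterexamples, and Section V discusses limitations.

## II. OPTIMIZATION MODEL AND CONTROL LAW

Links $l=1,\dots,L$ have capacities $c_l$. Source $s$ uses the links in $L(s)$, and $S(l)$ is the set of sources using link $l$. At path price $q\ge0$, source $s$ demands the rate $x_s(q)$ that maximizes $U_s(x)-qx$ over its range $[m_s,M_s]$. The dual problem is to minimize
$$D(p)=\sum_s\max_{m_s\le x\le M_s}\Big(U_s(x)-x\sum_{l\in L(s)}p_l\Big)+\sum_l c_lp_l$$
over $p\geq0$.

Let $\tau_{ls}$ and $\tau_{sl}$ be the integer delays from link to source and from source to link. Put $d=\max\{\tau_{l's}+\tau_{sl}: l,l'\in L(s)\}$. The control law of [1] presupposes $d\ge2$ and $L\ge2$. The algorithm [1, (23–24)] is
$$p_l(t+1)=\Big[\sum_{\tau=0}^d\mu_l(\tau)p_l(t-\tau)+\gamma\Big(\sum_{s\in S(l)}x_s\big(q_s(t-\tau_{sl})\big)-c_l\Big)\Big]^+,\tag{1}$$
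where $q_s(t)=\sum_{l\in L(s)}p_l(t-\tau_{ls})$. Its state is the *history* $(p(t),\dots,p(t-d))$ of nonnegative prices.

**A1.** As in [1], $D$ has a unique minimizer $p^*$, and every $p_l^*>0$.

Write $q_s^*$ and $x_s^*$ for the equilibrium path prices and rates. Then $\sum_{s\in S(l)}x_s^*=c_l$. If a vector $v$ sums to zero along every path, then $\sum_lc_lv_l=0$, so $D(p^*+\epsilon v)=D(p^*)$ and $v=0$. Hence
$$v\mapsto\Big(\sum_{l\in L(s)}v_l\Big)_s\quad\text{is injective.}\tag{2}$$
In particular, every link carries a source.

**A2.** Each $x_s$ is nonincreasing and Lipschitz on $[0,\infty)$, and has derivative $-\beta_s<0$ at $q_s^*$.

This holds when $U_s$ is twice continuously differentiable, $-U_s''$ is bounded away from zero, and $m_s<x_s^*<M_s$. These are the curvature condition and the inactive rate limits of [1].

Let $\beta^l(\tau)$ be the sum of $\beta_s$ over the sources $s\in S(l)$ with $\tau_{ls}+\tau_{sl}=\tau$. The control law [1, (18–22)] is
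$$\mu_l(0)=\gamma\beta^l(0),\qquad \mu_1(\tau)=\gamma\beta^1(\tau)\ \ (\tau<d),\qquad \mu_L(d)=\gamma\beta^L(d),\qquad \sum_\tau\mu_l(\tau)=1.\tag{3}$$
It determines all the weights of link 1, and also those of link $L$ when $d=2$. We call these links *pinned*. For small $\gamma$,
$$\mu_j(\tau)\ge\gamma\beta^j(\tau)\quad\text{for every pinned }j\text{ and every }\tau.\tag{4}$$
Moreover $\mu_1(d)\ge\frac12$, and $\mu_L(1)\ge\frac12$ when $d=2$. The remaining weights are unrestricted in [1], but Example 1 shows that some condition is needed.

**A3.** The weights are nonnegative. There is a $\theta>0$, independent of $\gamma$, such that at each unpinned link the integers $\tau+1$ with $\mu_l(\tau)\ge\theta$ have greatest common divisor 1.

Making the free weights of each link equal satisfies A3 for small $\gamma$, since $\tau=1$ and $\tau=2$ are both free at an unpinned link.

With $e=p-p^*$, the linearized system [1, (25)] is
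$$e_l(t+1)=\sum_\tau\mu_l(\tau)e_l(t-\tau)-\gamma\sum_{s\in S(l)}\beta_s\sum_{l'\in L(s)}e_{l'}(t-\tau_{sl}-\tau_{l's}).\tag{5}$$

## III. STABILITY OF THE ENHANCED ALGORITHM

We assume A1–A3 and take $\gamma\le1$ small enough for (4) and the two bounds after it. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the $\ell^2$ norm of a sequence. Positive constants $C,\alpha$ may change from line to line. They do not depend on $\gamma$, on time or on the trajectory, and subscripts show any further dependence. Let
$$\rho(t)=\max_{0\le\tau\le d}|e(t-\tau)|,\qquad \eta_s(t)=q_s(t)-q_s^*,\qquad \xi_s(t)=x_s(q_s(t))-x_s^*.$$
By A2, $\xi_s\eta_s\le0$. The weights are nonnegative and sum to one, so one step of (1) is a $(1+C\gamma)$-Lipschitz map of histories in the maximum norm. In particular,
$$\rho(t)\le(1+C\gamma)^t\rho(0).\tag{6}$$

### A. Energy inequality

Fix a horizon $T\ge0$. Let $u(t)=e(t)$ for $-d\le t\le T$, and $u(t)=0$ otherwise. For $t\in\mathbb Z$ put
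$$a_s(t)=\sum_{l\in L(s)}u_l(t-\tau_{ls}),\qquad \delta_s(t)=\sum_{l\in L(s)}\big(u_l(t+1+\tau_{sl})-u_l(t-\tau_{ls})\big).$$
Thus $a_s=\eta_s$ on $[0,T]$, while $\delta_s$ measures how prices move during a round trip. Define
$$Q=\sum_{l,\tau}\mu_l(\tau)\sum_{t\in\mathbb Z}\big(u_l(t)-u_l(t-\tau-1)\big)^2,\qquad W=-\sum_s\sum_{t=0}^T\xi_s(t)\eta_s(t).$$
Both are nonnegative. We call $E(T)=Q+2\gamma W$ the energy.

*Lemma 1:* There is a constant $C_0$ such that
$$E(T)\le C_0\rho(0)^2+X(T),\qquad\text{where}\quad X(T)=2\gamma\sum_s\sum_{t=0}^T\xi_s(t)\delta_s(t).$$

*Proof:* Expanding the squares gives
$$Q=2\sum_l\sum_{t=-d}^Tu_l(t)\Big(u_l(t)-\sum_\tau\mu_l(\tau)u_l(t-\tau-1)\Big).$$
The terms with $t\le0$ total at most $C\rho(0)^2$. For $1\le t\le T$, apply the inequality $([w]^+-p_l^*)([w]^+-w)\le0$ to (1). It bounds the $(l,t)$ summand by $\gamma u_l(t)\sum_{s\in S(l)}\xi_s(t-1-\tau_{sl})$.

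Now group the terms by source, and take the argument of $\xi_s$ as the time index. Terms in which this index is negative involve only prices up to time $d$, so by (6) they total at most $C\rho(0)^2$. Since $u$ vanishes after $T$, we obtain
$$Q\le C_0\rho(0)^2+2\gamma\sum_s\sum_{t=0}^T\xi_s(t)\sum_{l\in L(s)}u_l(t+1+\tau_{sl}).$$
The innermost sum is $\eta_s(t)+\delta_s(t)$. ■

### B. What the energy controls

Let $b_s=\beta_s$ if source $s$ uses a pinned link. Otherwise let $b_s$ be the Lipschitz constant of $x_s$.

*Lemma 2:* We have
$$\gamma\sum_sb_s\|\delta_s\|^2\le(1+C\sqrt\gamma)^2Q,\tag{7}$$
$$\|u\|^2\le C\big(Q+\|a\|^2\big).\tag{8}$$

*Proof:* For $|z|=1$ write $\hat u_l=\sum_tu_l(t)z^t$, and similarly $\hat a_s$ and $\hat\delta_s$. Put
$$h_l=\sum_\tau\mu_l(\tau)|1-z^{\tau+1}|^2,\qquad V=\sum_lh_l|\hat u_l|^2.$$
By Parseval's identity, $Q$ is the mean of $V$ over the circle. It therefore suffices to prove both bounds at each $z$.

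If integers $k_i\in[1,d+1]$ have greatest common divisor 1, the polynomials $(1-z^{k_i})/(1-z)$ have no common zero. By compactness, $\sum_i|1-z^{k_i}|^2\ge\alpha|1-z|^2$. So A3 gives $h_l\ge\alpha|1-z|^2$ at every unpinned link. When $d=2$, the integers 3 and 2 give the same bound for $\max(h_1,h_L)$. Hence for each $z$ there is a pinned link $j$ such that
$$|1-z|\,|\hat u_l|\le C\sqrt V\qquad\text{for all }l\ne j.\tag{9}$$

Using $|1-z^k|\le k|1-z|$ at the links $l\neq j$, we get
$$|\hat\delta_s|\le 1(s\in S(j))\,\big|1-z^{\tau_{js}+\tau_{sj}+1}\big|\,|\hat u_j|+C\sqrt V.$$
By (4), the squares of the first terms, summed with weights $\gamma b_s$, total at most $h_j|\hat u_j|^2\le V$. The triangle inequality gives $(\gamma\sum_sb_s|\hat\delta_s|^2)^{1/2}\le(1+C\sqrt\gamma)\sqrt V$, which proves (7).

For (8), pick $s\in S(j)$. Then $|\hat u_j|\le|\hat a_s|+\sum_{l\ne j}|\hat u_l|$, so (9) yields $|1-z|\,|\hat u|\le C(\sqrt V+|\hat a|)$. For every source, $\sum_{l\in L(s)}\hat u_l$ differs from $\hat a_s$ by at most $C|1-z|\,|\hat u|$. By (2), $|\hat u|\le C(\sqrt V+|\hat a|)$. ■

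*Lemma 3:* Let $K\ge1$ and $\rho(0)\le R$. Suppose $E(T)\le K\rho(0)^2$ for $0\le T\le N$. Then
$$\max_{0\le t\le N}\rho(t)^2\le K\rho(0)^2,\qquad \min_{0\le t\le N}\rho(t)^2\le\frac{C_{K,R}}{\gamma(N+1)}\rho(0)^2.$$

*Proof:* The terms of $Q$ with $t=T+\tau+1$ sum to $\sum_le_l(T)^2$. This proves the first bound, and confines each $\eta_s(t)$, $0\le t\le N$, to a compact interval determined by $K$ and $R$.

By A2 the secant slope $-\xi_s/\eta_s$, given the value $\beta_s$ at $\eta_s=0$, is a positive continuous function of $\eta_s$. So $\eta_s^2\le-C_{K,R}\,\xi_s\eta_s$ on that interval.

Take $T=N$. Outside $[0,N]$, each $a_s$ has at most $2d$ nonzero entries. Hence $\|a\|^2\le C_{K,R}(W+\rho(0)^2)$, and (8) gives $\gamma\|u\|^2\le C_{K,R}\rho(0)^2$. Finally, $\sum_{t=0}^N\rho(t)^2\le(d+1)\|u\|^2$. ■

### C. Convergence

The *sector condition* with constant $\kappa$ requires that every source using a pinned link satisfy
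$$|x_s(q)-x_s^*|\le\kappa\beta_s|q-q_s^*|\qquad\text{for all }q\ge0.\tag{10}$$
Quadratic utilities satisfy it with $\kappa=1$.

*Theorem 1:* Assume A1–A3 and the control law (3).

(a) Suppose (10) holds with some $\kappa<2$. Then for all sufficiently small $\gamma>0$, algorithm (1) converges to $p^*$ from every initial history. If $\rho(0)\le R$, then $\rho(t)\le Ce^{-\alpha_R\gamma t}\rho(0)$. The bound on $\gamma$ does not depend on $R$.

(b) Without assuming (10), there is an $r>0$ such that the following hold for all sufficiently small $\gamma>0$. Every pole of (5) has modulus at most $e^{-\alpha\gamma}<1$, and every trajectory of (1) with $\rho(0)\le r$ satisfies $\rho(t)\le Ce^{-\alpha\gamma t}\rho(0)$.

(c) Without assuming (10), for every $R$ there is a $\gamma_R>0$ such that, for $0<\gamma\le\gamma_R$, algorithm (1) converges to $p^*$ from every constant history $p(-d)=\dots=p(0)$ with $|p(0)-p^*|\le R$.

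*Proof of (a):* We may take $\kappa\ge1$. Then $\xi_s^2\le-\kappa b_s\xi_s\eta_s$ for every source. By Cauchy–Schwarz and (7),
$$X(T)\le2\sqrt{\gamma\kappa W}\,(1+C\sqrt\gamma)\sqrt Q\le(1+C\sqrt\gamma)\sqrt{\kappa/2}\;E(T).$$
For small $\gamma$ the factor multiplying $E(T)$ is bounded away from 1 from below. Lemma 1 then gives $E(T)\le K\rho(0)^2$ for all $T$, with $K\geq1$ independent of $\gamma$ and of the trajectory.

Apply Lemma 3 with $N=\lceil4KC_{K,R}/\gamma\rceil$. Some $t\le N$ has $\rho(t)^2\le\rho(0)^2/(4K)$. Restarting at that time, the first bound of Lemma 3 gives $\rho(N)\le\rho(0)/2$. Repeating the argument yields $\rho(t)\le\sqrt K\,2^{-\lfloor t/N\rfloor}\rho(0)$.

*Proof of (b):* The proof of (a) used only A2, A3, (2), (3), (10), and the fact that $p^*>0$ balances demand and capacity. We may therefore alter the demands away from equilibrium, even to negative values.

Keep $x_s$ on an interval around $q_s^*$ where (10) holds with $\kappa=3/2$, and continue it outside with slope $-\beta_s$. Part (a) applies to the altered system. For a small $r$ independent of $\gamma$, its trajectories with $\rho(0)\le r$ keep all path prices in these intervals. They are therefore trajectories of the original system.

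Next, replace every $x_s$ by its tangent line at $q_s^*$. By (a), trajectories starting near $p^*$ stay positive and decay like $e^{-\alpha\gamma t}$. The projection is never active, so they solve (5). By linearity every solution of (5) decays at this rate, which bounds the poles.

*Proof of (c):* Put $K=C_0+1$. Choose $H$ with $C_{K,R}R^2/H\le r^2$, and let $N=\lfloor H/\gamma\rfloor$.

The first step moves a constant history by at most $C\gamma\rho(0)$. Each step is $(1+C\gamma)$-Lipschitz, so for $t\le N$,
$$|e(t)|\le C_H\rho(0),\qquad|e(t+1)-e(t)|\le C_H\gamma\rho(0).$$
Let $T\le N$. On $[0,T]$, both $|\xi_s|$ and $|\delta_s|$ are at most $C_H\rho(0)$. Except at the last $d+1$ times, $|\delta_s|\le C_H\gamma\rho(0)$. Hence
$$X(T)\le C_H\gamma\big(\gamma(T+1)+d+1\big)\rho(0)^2\le\rho(0)^2$$
once $\gamma$ is small in terms of $H$. Lemma 1 gives $E(T)\le K\rho(0)^2$ for $T\le N$. By Lemma 3, some $t\le N$ has $\rho(t)\le r$, and (b) applies from that time on. ■

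## IV. COUNTEREXAMPLES

Each example has two links and two sources, obeys (3), and works for every $0<\gamma<1$. All one-way delays can be taken positive.

We specify demands rather than utilities. Each demand is smooth on $[0,\infty)$, has a bounded negative derivative, and tends to zero exponentially. Where a formula covers only an interval, extend it in this way. Setting $U_s'=x_s^{-1}$ gives increasing, strictly concave utilities with second derivatives bounded away from zero, as in [1]. In all three examples the path map (2) is injective, so $D$ is strictly convex and its minimizer is unique.

### A. Periodic free weights

*Example 1:* Source $i$ uses only link $i$, with $p_i^*>0$ and $\beta_i=1$. The round trip delays are 3 at link 1 and 2 at link 2, so $d=3$. Law (3) permits $\mu_2(1)=1$ with the other weights of link 2 zero. Then (5) contains
$$e_2(t+1)=e_2(t-1)-\gamma e_2(t-2).$$
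The polynomial $z^3-z+\gamma$ is positive at $z=-1$, so it has a root below $-1$. The claim about poles in [1, Theorem 2] thus fails even for nonnegative weights.

The same network also refutes the sufficiency part of [1, Theorem 1], on the exact deadbeat controller. With gain 1 at link 1, the first row of each matrix in its determinant conditions vanishes. Its conditions therefore hold, although link 2 is unstable.

### B. Sharpness of the sector condition

*Example 2:* Exchange the two round trip delays in Example 1. Let $c_1=3$ and
$$x_1(2+\eta)=3-\eta\big(2-(1-\eta^2)^2\big),\qquad|\eta|\le1,$$
extended with slope in $[-2,0)$. Then $p_1^*=2$, $\beta_1=1$, and (10) holds with $\kappa=2$. While its price is positive, link 1 obeys
$$e_1(t+1)=(1-\gamma)e_1(t-3)+\gamma\big(e_1(t-2)+x_1(2+e_1(t-2))-3\big).$$
Since $x_1(2\pm1)-3=\mp2$, the sequence $e_1(t)=(-1)^t$ is a solution. The price alternates between 1 and 3 forever, whatever the free weights. So the global claim of [1, Theorem 2] is false, and Theorem 1(a) does not extend to $\kappa=2$.

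### C. Constant histories

One might read "globally" in [1] as referring only to constant histories. Even then, no single stepsize need work for all of them.

*Example 3:* Source 1 uses link 1, with both one-way delays equal to 1. Source 2 uses both links, with link-to-source delays 2 and source-to-link delays 3. Thus $d=5$. Give link 2 any nonnegative weights obeying (3).

Choose a smooth $G$ on $[-6,25]$ with $G(0)=0$, $-3\le G'\le0$, $G'=-3$ outside $(1,2)$, and $G'(3/2)=0$. Put $c_1=200$, $c_2=3/2-G(3/2)\in[9/2,6]$, and
$$x_1(6+y)=c_1+G(y)-y,\qquad x_2(q)=7(c_2/7)^{q/8}.$$
Then $p^*=(15/2,1/2)$ and $\beta_1=1$. The sequence $y_n=p_1(3n)-6$ obeys
$$y_{n+1}=\max\big\{-6,\ (1-\gamma)y_{n-1}+\gamma(G(y_n)+w_n)\big\},\tag{11}$$
where $w_n\in[0,7]$ is a delayed rate of source 2. Start with $y_{-1}=y_0=1$. Since $G\le18$, the sequence stays in $[-6,25]$.

We have $G(y)\ge15$ for $y\le-5$, and $G(y)+7\le-5$ for $y\ge5$. So once two consecutive terms have opposite signs and moduli at least 5, this pattern persists for all inputs $w_n$, and convergence is impossible. It remains to reach the pattern.

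First take $w_n\equiv0$. While the terms are positive they are at most 1, and (11) reads $y_{n+1}=(1-\gamma)y_{n-1}-3\gamma y_n$. One characteristic root lies in $(0,1)$ and the other lies below $-1$. The initial values excite the second root, so some term is nonpositive.

Now $G(y)$ has the sign of $-y$, and $|G(y)|\ge\frac32|y|$. So from the next term on the signs alternate strictly, and
$$|y_{n+1}|\ge\min\big\{6,\ (1+\gamma/2)\min(|y_{n-1}|,|y_n|)\big\}.$$
After finitely many steps, two consecutive terms have opposite signs and moduli at least 6.

In the actual network, start from the constant history $p=(7,P)$. Then $p_2(t)\ge P-\gamma c_2t$, so on any fixed horizon $w_n\to0$ as $P\to\infty$. By continuity, the trajectory reaches the persistent pattern when $P$ is large. Thus for every $0<\gamma<1$ some constant history fails to converge.

## V. CONCLUSION

The control law of [1] gives link 1 a weight of at least $\gamma\beta_s$ at the round trip delay of each of its sources. These weights dissipate the price movement $\delta_s$ caused by the delay, which is the content of (7). Under A1–A3 and the sector condition, one application of Cauchy–Schwarz then gives global convergence, and the local claim is a special case.

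The result has limitations. Assumption A3 is sufficient, but we do not characterize all stable choices of the free weights. The sector constant is sharp over the class of networks, not for each network. Assumption A2 admits logarithmic utilities only with a finite peak rate; without one, (1) is undefined at zero path price. Finally, like [1, Theorem 2], our theorem concerns the deterministic algorithm with constant delays, and does not cover the noise introduced by random marking.
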